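# Linear Upper and Exponential Lower Bounds on the Size of Ridge Function Approximations for Joint Replenishment

Claude

*Autonomous unpublished manuscript*

## Abstract

Klabjan and Adelman solve the infinite dimensional linear program of a deterministic semi-Markov decision process by generating sums of ridge functions, with joint replenishment as the intended application. We study how many ridge functions are needed for $q$ items, in the model with storage limits and no vehicle capacity. If an order costs a major setup plus item setups, then a piecewise linear ridge function with $2^{\mathrm{poly}(1/\epsilon)}q$ breakpoints certifies a fraction $1-\epsilon$ of the optimal cost. If orders are priced by delivery routes, the number can be exponential. There are instances with $O(q)$ routes of at most seven items in which closing any fixed fraction of a small constant relative gap requires $2^{\Omega(q)}$ ridge vectors. There are also instances with exponentially many routes in which $\exp(q^{1-\delta})$ ridge vectors leave a ratio of order $\delta\log q$. The lower bounds are unconditional. They allow arbitrary vectors, breakpoints and weights, and they extend to product basis functions.

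## 1 Introduction

Approximate linear programming restricts the dual solution of a Markov decision process to the span of a few basis functions, see Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Every feasible solution then gives a lower bound on the optimal cost. The method overcomes the curse of dimensionality only if a small basis with a good bound exists.

Klabjan and Adelman (2007) proposed to generate the basis automatically. Because multivariate splines grow exponentially in number with the dimension, they use sums

$$u(x)=\sum_{j=1}^N f_j(r^jx)$$

with piecewise linear $f_j$, and add ridge vectors $r^j$ and breakpoints as the algorithm proceeds. They prove convergence under a condition on the generated breakpoints. Adelman and Klabjan (2012) apply the method to generalized joint replenishment. Later schemes sample basis functions at random (Pakiman *et al.* 2020) or optimize exponential ridge functions (Adelman *et al.* 2025). These works leave open whether the number of ridge functions needed for joint replenishment is polynomial in the number $q$ of items.

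In this paper we show, for the model without a vehicle capacity, that the answer depends on the ordering costs.

- With major and minor setup costs, a number of breakpoints linear in $q$ suffices for every fixed accuracy (Theorem 3).
- With costs given by $O(q)$ routes of bounded size, there are instances in which an affine function certifies $2q$ and the optimal cost is at least $(2+4\cdot10^{-7})q$. No choice of $N$ ridge vectors certifies more than $2q+O(\log(qN))$ (Theorem 1).
- With exponentially many routes, there are instances in which $\exp(q^{1-\delta})$ ridge vectors miss the optimal cost by a factor $\Omega(\delta\log q)$. On this class of instances a single affine function is always within a factor $1+\ln q$ (Theorem 2).

The lower bounds concern the existence of a basis. They therefore apply to every generation rule, whatever its running time.

For major and minor setup costs without storage limits, the bound of Roundy (1985) is within about 2% of the optimum. It comes from allocating the major cost among the items (Atkins and Iyogun 1987) and corresponds to an affine $u$. Segev (2025) gives approximation schemes for finding policies. We borrow two devices that are standard in such schemes, rounding items into types and setting aside slow items. To our knowledge, no polynomial size basis was known to make the dual program arbitrarily accurate.

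Lower bounds for approximating a given function by ridge functions are due to Maiorov (1999), Eldan and Shamir (2016), Safran *et al.* (2024) and Safran (2026), among others. They do not settle our question, because a good dual solution need not be close to the bias function. Allender *et al.* (2002) show under a complexity assumption that value functions of factored models can lack compact representations. We know of no earlier unconditional superpolynomial bound for joint replenishment.

The main idea of the lower bounds is to build a cheap flow that is infeasible, but whose imbalance no short ridge sum can detect. The stock levels before and after an order encode noisy words of a linear code. The difficulty is that the individual $f_j$ may be arbitrarily large and cancel each other, so that only their sum is controlled. We overcome it by showing that, after slight smoothing, each ridge term has low rank *exactly*, whatever its size. An argument of Forbes and Kelley (2018), which builds on Haramaty *et al.* (2018), then applies. Sparse parity equations are a familiar source of integrality gaps, see Schoenebeck (2008). Splitting them into two halves that communicate only through the state is modeled on interpolation in proof complexity, see Krajíček (1997).

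Section 2 describes the model. In Section 3 we exhibit distributions that ridge functions cannot distinguish, and in Section 4 we derive the lower bounds. Section 5 proves the upper bound.

## 2 Overview of Generalized Joint Replenishment

### 2.1 Formulation

We use the model of Adelman and Klabjan (2005), without a vehicle capacity. There are $q$ items. The stock of each is measured in units of time, so it is consumed at rate one. Item $i$ has a storage limit $0<\bar X_i<\infty$ and a holding cost $h_i\ge0$ per unit of stock and time. An order for a nonempty set $I$ of items costs $C_I>0$, where $C$ is monotone. A *schedule* is a sequence of orders that keeps each stock in $[0,\bar X_i]$. We denote by $\rho^*$ the infimum of the long-run average cost over all schedules.

It suffices to order when some item runs out. The state space is thus

$$X=\{x:0\le x\le\bar X,\ \min_i x_i=0\}.$$

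An action in state $x$ is a vector $a\ge0$, $a\ne0$, with $x+a\le\bar X$. The duration, next state and cost are

$$\tau(x,a)=\min_i(x_i+a_i),\qquad s(x,a)=x+a-\tau(x,a)\mathbf 1,$$

$$c(x,a)=C_{\operatorname{supp}(a)}+\sum_i h_i\Big(a_ix_i+\frac{a_i^2}2\Big).$$

We consider two cost structures. *Major and minor setup costs* have the form $C_I=K_0+\sum_{i\in I}K_i$, with $K_0>0$ and $K_i\ge0$. *Route costs* are given by a family of sets of items, called routes, with positive prices. In this case $C_I$ is the least total price of routes that cover $I$, which is monotone and subadditive.

### 2.2 Dual Solutions

The dual program maximizes $\rho$ over bounded measurable $u$ subject to

$$\tau(x,a)\rho+u(x)-u(s(x,a))\le c(x,a)\qquad\text{for every }(x,a).\tag{1}$$

Adelman and Klabjan (2005) show that its value is $\rho^*$. If (1) holds, we say that $u$ *certifies* $\rho$. For example, $u(x)=-\sum_i\pi_ix_i$ certifies $\sum_i\pi_i$ whenever

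$$\sum_i\pi_ia_i\le c(x,a)\qquad\text{for every }(x,a).\tag{2}$$

**Definition 1.** A function *has $N$ terms* if it is a sum of $N$ functions, each of which is a ridge term $f(rx)$ or a product term $\prod_if_i(x_i)$. The vectors $r$ are arbitrary. The univariate functions are Borel and bounded on bounded sets.

A ridge function of Klabjan and Adelman with $N$ ridge vectors has $N$ terms, regardless of its breakpoints and weights. Monomials, tensor product B-splines and Gaussian radial functions are product terms.

**Lemma 1.** Suppose all storage limits equal $\bar X_1$ and $u$ certifies some $\rho\ge0$. Then $|u(x)-u(0)|\le M$ on $X$, where $M=C_{\mathrm{all}}+\sum_ih_i\bar X_1^2/2$ and $C_{\mathrm{all}}$ is the cost of ordering all items.

*Proof.* The action $\bar X-x$ leads from $x$ to $0$. If $x\neq0$, the action $x$ leads from $0$ to $x$. Both cost at most $M$. Apply (1) to each. □

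## 3 Ridge Functions

A random vector $Z\in\{0,1\}^n$ is *$k$-wise uniform* if any $k$ of its coordinates are independent fair bits. We obtain $Z^p$ from $Z$ by replacing each coordinate, independently with probability $p$, by a fresh fair bit. We denote by $Z^\circ$ a uniform vector in $\{0,1\}^n$. Given $\theta>0$, the vector $\xi$ is uniform on $[0,\theta/n]^n$ and independent of everything else.

**Proposition 1.** Let $n\ge2$, and let $u$ have $N$ terms and satisfy $|u|\le M$ on $[0,7\theta]^n$. Let $Z$ be $2d$-wise uniform, and let $p\in(0,1]$ satisfy $pd\ge\ln(74Nn^{12})$. Then

$$\big|\mathbb E\,u(\theta Z^p+\xi)-\mathbb E\,u(\theta Z^\circ+\xi)\big|\le\frac{3M}{n^2}.$$

Note that only the sum $u$ is assumed to be bounded by $M$. The proof needs two lemmas. For $F:\{0,1\}^n\to\mathbb R$ and $l\le n$, arrange the values of $F$ in a matrix with rows indexed by $(z_1,\dots,z_l)$ and columns indexed by the remaining coordinates. The *rank* of $F$ is the largest rank of these matrices.

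**Lemma 2.** Let $u$ be as in Proposition 1, and let $F(z)=\mathbb E\,u(\theta z+\xi)$. There is a function $\tilde F$ of rank at most $37Nn^9$ with $|F-\tilde F|\le M/n^2$.

*Proof.* By scaling we assume $\theta=1$. We replace the unit shift by an Erlang delay, a familiar device in applied probability (Carr 1998), and cut off its tail without losing its algebraic structure.

Let $k=36n^8$. For $1\le j\le k$ let $\gamma_j$ be the density of a sum of $j$ independent exponential variables of rate $k$. Let $\gamma_0=\delta_0$ be the unit mass at $0$. The operator $R=1+k^{-1}\,d/dy$ satisfies $R\gamma_j=\gamma_{j-1}$ in the sense of distributions. By the Chernoff bound, $\int_4^\infty\gamma_j\le(4e^{-3})^k$ for all $j\le k$.

Let $\varphi$ be the convolution of the indicator of $(-\infty,4]$ with $k$ copies of the uniform density on $[0,2/k]$, as in Hörmander (1983, Section 1.3). Then $\varphi=1$ on $(-\infty,4]$ and $\varphi=0$ on $[6,\infty)$. The derivative of each uniform density has total variation norm $k$, so $|\varphi^{(j)}|\le k^j$ for $j\le k$.

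Define $m_1=\varphi\gamma_k$ and $m_0=R^km_1$. The Leibniz rule gives

$$m_0=\delta_0+\sum_{j=1}^k\binom kj k^{-j}\varphi^{(j)}\gamma_j .$$

Both are signed measures on $[0,6]$. In the total variation norm,

$$\|m_0-\delta_0\|\le 2^k(4e^{-3})^k\le2^{-k},\qquad\|m_1-\gamma_k\|\le2^{-k}.$$

Let $g$ be the uniform density on $[0,1/n]$, and put $\nu_b=m_b*g$ for $b=0,1$. Translating $g$ by $y$ changes it by at most $2n|y|$ in norm, and $\gamma_k$ has mean $1$ and variance $1/k$. Hence

$$\|\nu_b-\delta_b*g\|\le2^{-k}+\frac{2n}{\sqrt k}\le\frac1{2n^3}.$$

Define $\tilde F(z)=\int u\,d(\nu_{z_1}\otimes\dots\otimes\nu_{z_n})$. All these measures are supported in $[0,7]^n$, so

$$|F-\tilde F|\le M\Big[\Big(1+\frac1{2n^3}\Big)^n-1\Big]\le\frac M{n^2}.$$

It remains to bound the rank, which we do term by term. A product term contributes rank at most one. Consider a ridge term $f(rx)$. Its contribution is the integral of $f$ against the image of $\nu_{z_1}\otimes\dots\otimes\nu_{z_n}$ under $x\mapsto rx$. Since $\nu_0=R^k\nu_1$, this image has Fourier transform

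$$\prod_{i=1}^n\Big(1+\frac{\mathrm i\,r_i\omega}k\Big)^{k(1-z_i)}\cdot\prod_{i=1}^n\hat\nu_1(r_i\omega).$$

The coordinates $z_1,\dots,z_l$ enter only through a factor that is a polynomial in $\omega$ of degree at most $nk$. Any linear relation among these polynomials holds among the image measures too, for every value of $z_{l+1},\dots,z_n$. It therefore holds among the corresponding rows. Thus the term contributes rank at most $nk+1\le37n^9$. □

The next lemma is the argument of Forbes and Kelley (2018), stated for functions of low rank. Its proof is in Appendix A.

**Lemma 3.** Let $\tilde F$ have rank at most $L$ and satisfy $|\tilde F|\le M'$. If $Z$ is $2d$-wise uniform with $d\geq1$, then

$$|\mathbb E\,\tilde F(Z^p)-\mathbb E\,\tilde F(Z^\circ)|\le nLM'(1-p)^d.$$

*Proof of Proposition 1.* Replacing $F$ by $\tilde F$ changes each of the two expectations by at most $M/n^2$. By Lemma 3 with $M'=2M$, the expectations of $\tilde F$ differ by at most $74Nn^{10}Me^{-pd}\le M/n^2$. □

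A function of only $l$ coordinates contributes rank at most $2^l$ in Lemma 2. All lower bounds below therefore also cover such basis functions, if each is counted as $2^l$ terms.

## 4 Lower Bounds for Route Costs

Both constructions contain an extra item, the *clock*, whose stock is zero in every state that we use. The other stocks can then vary freely in a box without leaving $X$. We always apply Proposition 1 to $u-u(0)$, which has $N+1$ terms and is bounded by Lemma 1. Fixing some coordinates does not increase the number of terms.

### 4.1 Routes of Bounded Size

**Theorem 1.** There is an absolute constant $\kappa$ and, for infinitely many $q$, an instance with $h_i=2$, $\bar X_i=4$ and route costs given by $O(q)$ routes of at most seven items, such that the following hold.

1. An affine function certifies $2q$.
2. $\rho^*\ge(2+4\cdot10^{-7})q$.
3. A function with $N$ terms certifies at most $2q+\kappa\ln(qN)$.

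Thus on these instances any basis generation algorithm needs $2^{\Omega(q)}$ distinct ridge vectors to close a fixed fraction of the gap left by the affine function.

*Proof.* We use a result of Gallager (1963, Chapter 2) on low-density parity-check codes. There is an $\alpha>0$ such that, for all large $n$ divisible by $6$, some $n\times(n/2)$ matrix $G$ over $\mathbb F_2$ has the following properties:

- each row has three ones and each column has six;
- any $2d$ rows are linearly independent, where $d\ge\alpha n$.

We call the rows *equations* and the columns *variables*, and write $j\in e$ if $G_{ej}=1$. For uniform $w$, the vector $Gw$ and all its translates are $2d$-wise uniform.

A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points, and there are at most $2^{n/2}$ vectors $Gw$. Hence some $b\in\mathbb F_2^n$ differs from every $Gw$ in more than $n/10$ coordinates.

The instance has two *sides* $\sigma=1,2$. Each side has

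- a *node item* for every variable and every equation;
- a *link item* $(j,e,v)$ for every $j\in e$ and $v\in\mathbb F_2$.

This gives $7.5n$ items per side. In addition there are the clock and one *shared item* for each equation, so $q=16n+1$.

The clock forms a route by itself. Each side has two further kinds of routes.

- For a variable $j$ and $v\in\mathbb F_2$, one route consists of the node item of $j$ and the six items $(j,e,v)$.
- For an equation $e$ and values $(v_j)_{j\in e}$, one route consists of the node item of $e$ and the three items $(j,e,v_j+1)$. On side 1 it also contains the shared item $e$ if $\sum_jv_j=1$. On side 2 it also contains this item if $\sum_jv_j=b_e$.

The price of a route is its number of items. Hence $C_I\ge|I|$. Since $2a_i\le1+a_i^2$, condition (2) holds with $\pi_i=2$, which proves part 1.

**Claim 1.** For any finite multiset of routes, at least $q/1000$ items are not covered exactly once.

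Call an item *good* if it is covered exactly once. If the node item of variable $j$ on side $\sigma$ is good, let $w_j^\sigma$ be the value of the route covering it. Otherwise let $w_j^\sigma=0$.

Call equation $e$ *clean* if its shared item is good and, on both sides, so are its node item, its link items and the node items of its variables. In this case exactly one route of $e$ is used on each side, and the link items force $v_j=w_j^\sigma$. The shared item is covered once, so $(Gw^1)_e+(Gw^2)_e=b_e$.

By the choice of $b$,, more than $n/10$ equations are not clean. An item is relevant to at most six equations. Hence at least $n/60\ge q/1000$ items are not good.

**Claim 2.** Part 2 holds.

Take any schedule and write each order as a cheapest union of routes. A *visit* to item $i$ is a use of a route containing it. The ordering cost equals the total number of visits.

Consecutive visits to an item are separated by a gap $g\in[0,4]$. The holding cost during this gap is at least $g^2$. For any $\lambda>0$,

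$$(1+\lambda^2)(1+g^2)\ge2g+(g-1)^2+\lambda^2\ge2g+2\lambda|g-1|.\tag{3}$$

Let $t_0\le t_1\le\cdots$ be the visit times of item $i$ in $[0,T]$, and let $n_i(t)$ be the number of visits in $(t,t+1]$. For $4\le t\le T-5$,

$$n_i(t)-1=\sum_{l\ge1}\big(\mathbf 1_{[t_l-1,t_l)}(t)-\mathbf 1_{[t_{l-1},t_l)}(t)\big).$$

So the sum of $|g-1|$ over the gaps of item $i$ is at least $\int_4^{T-5}|n_i(t)-1|\,dt$. By Claim 1, $\sum_i|n_i(t)-1|\ge q/1000$ for every $t$.

Sum (3) over all gaps of all items, divide by $T$, and let $T\to\infty$. This gives

$$(1+\lambda^2)\rho^*\ge2q\,(1+\lambda/1000).$$

The choice $\lambda=1/2000$ proves the claim.

**Claim 3.** Part 3 holds.

Let $u$ have $N$ terms and certify $\rho\ge0$. Lemma 1 applies with $M\le23q$. Put

$$p=\frac{\ln(74(N+1)n^{12})}{d}.$$

If $p>1$, then $\ln(qN)=\Omega(q)$. In this case the claim follows from $\rho\le8q$, which is (1) for $x=0$ and $a=\mathbf 1$. Assume now $p\le1$, and let $\theta=1/2$.

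For $y\in\{0,1\}^n$ let $x^\sigma(y)$ be the following random state.

- The clock and the items of side $\sigma$ have stock $0$.
- The items of the other side have stock $1/2$.
- Shared item $e$ has stock $(1-y_e)/2+\xi_e$.

In this state we order $1/2$ for the clock, $1$ for each item of side $\sigma$, and $1$ for each shared item with $y_e=1$. The transition lasts $1/2$ and leads to $x^{3-\sigma}(\mathbf 1-y)$.

Let $w$ be uniform, and put $Z_1=Gw$ and $Z_2=Gw+b+\mathbf 1$. The routes of side $\sigma$ that agree with $w$ cover each item of that side once. They also cover once each shared item in $\operatorname{supp}(Z_\sigma)$, and nothing else. Their expected price is $8n$.

We use the above action with $y=Y_\sigma:=Z_\sigma^p$. On average $pn/4$ further shared items must be covered, each by a route of price $5$. The clock adds price $1$, and the expected holding cost is $8n+1/2$. The expected cost of the action is thus at most $16n+3/2+5pn/4$.

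Take expectations in (1) and add the inequalities for $\sigma=1,2$. We obtain

$$\rho\le2q+1+\frac{5pn}2+\sum_{\sigma=1}^2\Big[\mathbb E\,u\big(x^\sigma(\mathbf 1-Y_{3-\sigma})\big)-\mathbb E\,u\big(x^\sigma(Y_\sigma)\big)\Big].\tag{4}$$

The two states in each bracket differ only in the shared items. In both, the stocks of these items are distributed as $\theta Z^p+\xi$ for a $2d$-wise uniform $Z$. By Proposition 1 each bracket is at most $6M/n^2$. Since $d\ge\alpha n$, we have $pn=O(\ln(qN))$. This proves the claim and the theorem. □

### 4.2 A Logarithmic Gap

The relative gap in Theorem 1 is constant but small. We now turn to inventory routing with zero holding costs and unit storage limits, where it becomes unbounded.

With route costs in this setting, $\rho^*=C_{\mathrm{all}}$. Indeed, the orders in each interval $(t,t+1]$ must cover all items, and ordering everything at the integer times is feasible.

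Condition (2) holds whenever $\pi\ge0$ and the sum of $\pi_i$ over each route is at most its price. Hence an affine function certifies the fractional covering number. By Chvátal (1979), this is at least $\rho^*/(1+\ln q)$. The next theorem shows that, for fixed $\delta$, even $\exp(q^{1-\delta})$ terms improve this guarantee by at most a constant factor.

**Theorem 2.** For every $\delta\in(0,1)$ and all sufficiently large $q$, there is an instance with route costs, $h_i=0$ and $\bar X_i=1$ such that

$$\rho^*\ge\frac\delta5\log_2q,$$

while no function with at most $\exp(q^{1-\delta})$ terms certifies more than $9$. The routes are specified by a binary matrix with at most $q^2$ entries.

*Proof.* Let

$$n=q-1,\qquad p=n^{-\delta/4},\qquad D=\Big\lfloor \frac{p^2n}{16}\Big\rfloor,\qquad d=\Big\lfloor\frac{D-2}{2\log_2(n+1)}\Big\rfloor.$$

Choose an $n\times D$ matrix $G$ over $\mathbb F_2$ uniformly at random. The probability that some set of at most $2d$ rows is dependent is at most $(n+1)^{2d}2^{-D}\le1/4$. By Hoeffding's inequality, the probability that

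$$\Big|\frac1n\sum_i(-1)^{(Gw)_i}\Big|\le\frac p2\qquad\text{for every }w\ne0\tag{5}$$

fails is at most $2^{D+1}e^{-p^2n/8}$, which tends to zero. We fix a matrix $G$ for which (5) holds and any $2d$ rows are independent.

The items are the clock and $1,\dots,n$. For every $w$, the clock together with $\operatorname{supp}(Gw)$ is a route of price $1$. Each single item $i\le n$ is a route of price $1/(pn)$.

Consider $k$ routes of the first kind, given by $w^1,\dots,w^k$. The fraction of the items $1,\dots,n$ that they miss is

$$\frac1n\sum_i\prod_{l=1}^k\frac{1+(-1)^{(Gw^l)_i}}2\ge2^{-k}-\frac p2,$$

as follows by expanding the product and using (5). Since $2^y\ge y$ for all real $y$,

$$\rho^*=C_{\mathrm{all}}\ge\min_k\Big(k+\frac{2^{-k}}p\Big)-\frac12\ge\log_2\frac1p-\frac12\ge\frac\delta5\log_2q$$

for large $q$.

Now let $u$ have $N\le\exp(q^{1-\delta})$ terms and certify $\rho\ge0$. Lemma 1 applies with $M\le1+1/p\le q$. The product $pd$ has order $n^{1-3\delta/4}/\log n$, so it exceeds $\ln(74(N+1)n^{12})$ for large $q$.

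Let $\theta=1/7$, let $w$ be uniform, and put $Y=(Gw)^p$. Start in the state where the clock is empty and the other stocks are $\theta(\mathbf 1-Y)+\xi$. Order $\theta$ for the clock and $2\theta Y_i$ for item $i$. The transition lasts $\theta$ and ends with stocks $\theta Y+\xi$.

The order is covered by the route of $w$ and, on average, $pn/4$ single items. Its expected cost is at most $5/4$. By (1) and Proposition 1,

$$\frac\rho7\le\frac54+\frac{6M}{n^2}.$$

Hence $\rho\le9$ for large $q$. □

## 5 The Upper Bound for Major and Minor Setup Costs

**Theorem 3.** There is an absolute constant $\kappa$ with the following property. For every $\epsilon\in(0,1)$ and every instance with major and minor setup costs, some sum of continuous piecewise linear ridge terms with at most

$$2^{(2/\epsilon)^\kappa}\,q$$

breakpoints in total certifies $(1-\epsilon)\rho^*$. Each ridge vector has at most $(2/\epsilon)^\kappa$ nonzero entries.

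The bound does not depend on the costs or the storage limits. The proof solves a problem with $\epsilon^{-O(1)}$ aggregate items and averages its dual solution over at most $q$ choices of representatives.

*Proof.* We take $\epsilon\le1/20$ and certify $(1-16\epsilon)\rho^*$, which suffices.

Adding $\epsilon K_0/q$ to every $K_i$ multiplies $c$ by at most $1+\epsilon$ and does not decrease $\rho^*$. A dual solution for the new costs, divided by $1+\epsilon$, is feasible for the old ones. We may therefore assume $K_i>0$ and certify $(1-15\epsilon)\rho^*$.

We choose the units of time and money so that $K_0=\rho^*=1$. Define the economic order interval and cost rate of item $i$ by

$$T_i=\min\{\bar X_i,\sqrt{2K_i/h_i}\},\qquad\pi_i=\frac{K_i}{T_i}+\frac{h_iT_i}2,$$

where the square root is infinite if $h_i=0$. Then

$$\pi_ia\le K_i+h_ia^2/2\qquad\text{for }0\le a\le\bar X_i.\tag{6}$$

The normalization has three consequences.

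- $\sum_i\pi_i\le1$, by (6).
- $\bar X_i\ge1$, since orders occur at rate at least $1/\bar X_i$.
- $\sum_ih_i\le1$, since ordering at rate $\nu$ costs at least $\nu+\sum_ih_i/(2\nu)$ per unit of time.

Call item $i$ *slow* if $T_i\ge\epsilon^{-2}$, and *fast* otherwise. Let $\pi$ be the sum of $\pi_i$ over the slow items. For fast items put $w_i=K_i+h_i$. Since $K_i\le\pi_iT_i$, their total weight satisfies $W\le2\epsilon^{-2}$. We set

$$\eta=\epsilon^5,\qquad B=4\epsilon^{-2},\qquad T=B/\epsilon.$$

For each fast item, round $K_i$ and $h_i$ down to integer multiples $K_i'$ and $h_i'$ of $\eta w_i$. If $\bar X_i\le B$, let $X_i'$ be the minimum of $B$ and the least power of $1+\epsilon$ that is at least $\bar X_i$. Otherwise let $X_i'=\infty$.

In the latter case $K_i<\epsilon^{-4}h_i/2$, because the item is fast. Then $\eta w_i\le\epsilon h_i$ and $h_i'\ge h_i/2$, so

$$K_i'\le B^2h_i'/16\qquad\text{if }X_i'=\infty.\tag{7}$$

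The *type* of a fast item is the triple $(K_i'/w_i,\,h_i'/w_i,\,X_i')$. The number of types that occur is $m\le\epsilon^{-O(1)}$. Each type $j$ defines an aggregate item. Its costs $K^j$ and $h^j$ are the sums of $K_i'$ and $h_i'$ over the type, and its storage limit $X^j$ is the common value of $X_i'$.

A *plan* manages the aggregate items over a finite interval $[0,t]$, starting from given stocks and keeping each stock $y_j$ in $[0,X^j]$. Each order, even an empty one, costs $1$ plus the sum of $K^j$ over the items ordered. Holding costs accrue at rate $\sum_jh^j\min(y_j,B)$.

**Claim 4.** A plan of duration $t$ has cost $P\ge(1-\pi-13\epsilon)t-B$.

We may assume $t>0$ and $P\le t$, so the plan has at most $t$ orders. We convert it into a schedule for the original instance.

Let $E$ consist of the order times and the multiples of $1/\epsilon$ in $[0,t)$. We pay the major cost at all times in $E$, which adds at most $\epsilon t+1$. Order each aggregate item at time $0$ and at its original order times, always just enough to last until its next order or until $t$. No stock increases, and the orders at time $0$ add at most $W$.

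Suppose an order of item $j$ now lasts for a time $g>B$. Then $X^j=\infty$, and the holding cost of this order is at least $h^jBg/2$. Repeatedly reorder the item at the last time of $E$ within $B/2$ of its previous order, until the remaining time is at most $B/2$. This adds at most $4g/B$ orders and leaves a holding cost of at most $h^jBg/4$. By (7) the cost does not increase. Afterwards all stocks are at most $B$.

Let every fast item copy its aggregate item. Undoing the rounding of the costs adds at most $\eta W(|E|+Bt)$. Since $|E|\le2t+1$, the total cost is now at most $P+10\epsilon t+B$.

Repeat these orders with period $t$. Consecutive order times are then at most $1/\epsilon$ apart. Each slow item can be ordered at such times with gaps in $[(1-\epsilon)T_i,T_i]$, at a cost rate of at most $\pi_i/(1-\epsilon)$.

Finally, compress time and order quantities by the factor $1+\epsilon$. All original storage limits now hold. Therefore

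$$1=\rho^*\le(1+\epsilon)\Big(\frac{P+B}t+10\epsilon+\frac\pi{1-\epsilon}\Big),$$

which implies the claim.

Put $\rho_1=1-\pi-14\epsilon$, so that $|\rho_1|\le1$. Define $V(y)$ as the infimum of $P-\rho_1t$ over all plans that start from $y$, of any duration $t\ge0$.

**Claim 5.** We have $-B\le V\le0$ and $|V(y)-V(y')|\le(1+2T)\|y-y'\|_\infty$. Moreover, $V$ does not depend on $y_j$ in the range $y_j\ge B+T$.

The plan with no orders and duration zero gives $V\le0$. Claim 4 gives $P-\rho_1t\ge\epsilon t-B$. So $V\ge-B$, and only plans with $t\le T$ matter. In such a plan, an item that starts with at least $B+T$ needs no order and pays the rate $h^jB$ throughout. This proves the last statement.

Let $\Delta=\|y-y'\|_\infty$, and take a plan from $y$ with duration $t\le T$ and stock path $y(\cdot)$. If $t\le\Delta$, use the plan of duration zero from $y'$.

Otherwise, start from $y'$ and move every order from time $v$ to time $v'=\max(v-\Delta,0)$. At that order, raise each ordered item to $y_j(v'+\Delta)$ if it is below this level. By induction over the orders, the new path satisfies

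$$y_j(v+\Delta)\le y_j'(v)\le y_j(v+\Delta)+2\Delta\qquad\text{for }0\le v\le t-\Delta,$$

and it respects the storage limits.

In both cases $P-\rho_1t$ increases by at most $2T\Delta+\Delta$. Exchanging $y$ and $y'$ completes the proof of the claim.

We now choose a random representative $J_j$ of each type $j$, where item $i$ has probability proportional to $w_i$. For each type, divide $[0,1]$ into consecutive intervals with these lengths, and use one uniform number for all types. Then $J=(J_1,\dots,J_m)$ takes at most $q$ values. With $\psi(y)=\int_0^y\min(v,B)\,dv$, define

$$u(x)=\mathbb E\,V(x_J)-\sum_{i\text{ fast}}h_i'\psi(x_i)-\sum_{i\text{ slow}}\pi_ix_i.\tag{8}$$

**Claim 6.** The function $u$ certifies $1-14\epsilon$.

Fix $(x,a)$, and write $\tau=\tau(x,a)$ and $s=s(x,a)$. Ordering $a_J$ and waiting for time $\tau$ is a plan from $x_J$ to $s_J$. It can be followed by any plan from $s_J$, so

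$$\rho_1\tau+V(x_J)-V(s_J)\le1+\sum_j\Big(K^j\mathbf 1\{a_{J_j}>0\}+h^j\big[\psi(x_{J_j}+a_{J_j})-\psi(s_{J_j})\big]\Big).$$

For an item $i$ of type $j$ we have $K^j\Pr(J_j=i)=K_i'$ and $h^j\Pr(J_j=i)=h_i'$. Taking expectations and using (8) gives

$$(\rho_1+\pi)\tau+u(x)-u(s)\le1+\sum_{i\text{ fast}}\Big(K_i'\mathbf 1\{a_i>0\}+h_i'\big[\psi(x_i+a_i)-\psi(x_i)\big]\Big)+\sum_{i\text{ slow}}\pi_ia_i.$$

The right-hand side is at most $c(x,a)$, by $\psi'(y)\le y$ and (6).

**Claim 7.** There is a ridge function $\tilde u$ of the size stated in the theorem with $|u-\tilde u|\le\epsilon/2$ on $X$.

Extend $V$ to $[0,\infty]^m$ by truncating $y_j$ at $\min(X^j,\Lambda)$, where $\Lambda=B+T$. In the variables $\zeta_j=e^{-y_j/\Lambda}\in[0,1]$, Claim 5 shows that $V$ has Lipschitz constant at most $L=e\Lambda(1+2T)$ in the infinity norm.

Its Bernstein polynomial of degree $D$ in each variable has error at most $L\sqrt{m/(4D)}$. This is at most $\epsilon/8$ for some $D\le\epsilon^{-O(1)}$. The polynomial has at most $(D+1)^m$ monomials, and the absolute values of their coefficients sum to at most $B3^{Dm}$.

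Each monomial is a ridge term, since

$$\prod_j\zeta_j^{r_j}=e^{-ry/\Lambda}.$$

On $[0,\infty)$ the function $e^{-v}$ is within $\beta$ of a continuous piecewise linear function with $O(1/\beta)$ breakpoints. Take $\beta=\epsilon/(8B3^{Dm})$. Then $V$ is within $\epsilon/4$ of a piecewise linear ridge function with $2^{\epsilon^{-O(1)}}$ breakpoints.

We substitute this function for each of the at most $q$ copies of $V$ in (8). We also replace $\psi$ on $[0,B]$ by its linear interpolant with mesh at most $\sqrt\epsilon$. Since $\sum_ih_i'\le1$, this adds an error of at most $\epsilon/8$. Every resulting ridge vector is a unit vector or has at most $m$ nonzero entries. This proves the claim.

Finally, $c(x,a)\ge K_0=1$. Claims 6 and 7 therefore give

$$(1-\epsilon)\big[(1-14\epsilon)\tau+\tilde u(x)-\tilde u(s)\big]\le(1-\epsilon)\big(c(x,a)+\epsilon\big)\le c(x,a).$$

Thus $(1-\epsilon)\tilde u$ certifies $1-15\epsilon$. □

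Theorem 3 shows that a small basis exists. We do not claim that the generation rule of Klabjan and Adelman finds it, and the proof does not cover a binding vehicle capacity.

## A Proof of Lemma 3

Expand $\tilde F$ in the Walsh functions $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. These satisfy

$$\mathbb E[\chi_S(Z^p)\mid Z]=(1-p)^{|S|}\chi_S(Z).$$

The constant term is $\mathbb E\,\tilde F(Z^\circ)$, and the terms with $0<|S|<d$ have expectation zero at $Z^p$.

Group the remaining terms by the $d$-th smallest element $l$ of $S$. The sum of group $l$ is $\Pi_l\tilde F$. Here $\Pi_l$ acts on the first $l$ variables only, as the orthogonal projection onto the span of the $\chi_S$ with $l\in S\subseteq\{1,\dots,l\}$ and $|S|=d$.

Fix $l$, and consider the matrix of $\tilde F$ with rows indexed by $(z_1,\dots,z_l)$. Among its rows choose a basis of the row space that spans a parallelepiped of maximal volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Hence

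$$\tilde F(z)=\sum_{j=1}^LA_j(z_1,\dots,z_l)\,B_j(z_{l+1},\dots,z_n),\qquad|A_j|\le1,\quad|B_j|\le M'.$$

Given $Z$, the noise in the two groups of coordinates is independent. Therefore

$$\big|\mathbb E\,(\Pi_l\tilde F)(Z^p)\big|\le(1-p)^dM'\sum_{j=1}^L\mathbb E\,|(\Pi_lA_j)(Z)|.$$

The square of $\Pi_lA_j$ has degree at most $2d$, so its expectation is the same at $Z$ and at $Z^\circ$. By Parseval's identity this expectation is at most $1$. The Cauchy–Schwarz inequality now bounds the right-hand side by $LM'(1-p)^d$. Summing over the at most $n$ values of $l$ proves the lemma. □
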